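\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\theoremstyle{definition}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Satz}[Lem]{Proposition}
\newtheorem{Bsp}[Lem]{Example}
\newtheorem{Bem}[Lem]{Remark}

\title{Consumption of a Deterministic Income\\ under a Vanishing Long-Term Yield}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A household earns at a constant rate $\mu>0$, may not borrow, and consumes at a rate of at most $\xi>\mu$. It maximises its expected consumption over an infinite horizon, discounted with a Vasicek short rate. The value is finite only if the long-term yield $b$ is positive. We ask how it explodes as $b\downarrow0$, the other parameters and the initial state being fixed, and we determine it up to a bounded error. The expansion has terms of order $b^{-1}$, $b^{-1/3}$ and $\ln(1/b)$, all with explicit coefficients. An explicit barrier built from the Airy function loses only a bounded amount, whereas every constant barrier for the short rate loses at least a multiple of $b^{-1/2}$. For all strategies losing $o(b^{-1/3})$, the normalised discounted occupation measure of the rescaled surplus converges to a law with a squared Airy density.

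\vspace{6pt}\noindent
{\bf Key words:} optimal consumption, Vasicek model, long-term yield, Airy function, perturbed test functions

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G30, 60J60, 33C10
\end{abstract}

\section{Introduction}
If the short rate is random and can become negative, a remote payment may be worth almost as much as an immediate one, although the rate is positive on average. In the Vasicek model this happens when the long-term yield $b$, which is the mean rate minus a volatility correction, is close to zero. A household then has good reason to save its income for favourable moments. If its consumption rate is bounded, however, it cannot spend much in a single such moment, and it has to decide how large a reserve to keep.

Eisenberg \cite{e1} introduced this problem for a deterministic linear income, assuming $b>0$. If the bound $\xi$ on consumption does not exceed the income rate $\mu$, the solution is explicit. For $\xi>\mu$, the value function is shown in \cite{e1} to be a viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation, and a constant barrier for the short rate is conjectured to be optimal. The upper and the lower bound given there are of order $1/b$, and their ratio tends to $\xi/\mu$. Without a bound on consumption the problem was solved in \cite{e2}. For other models with stochastic discounting see Eisenberg and Mishura \cite{em} and Bandini et al.\ \cite{bdfg}.

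What happens at the edge of the assumption $b>0$? We show that for $\xi>\mu>0$ and $b\downarrow0$, with everything else fixed, the problem can be solved explicitly up to a bounded error. If $r$ is the initial rate, $x$ the initial capital and $a$ the speed of mean reversion, then
\[
V(r,x)=e^{-r/a}\Big\{\frac{A_1}{b}-\frac{A_2}{b^{1/3}}-A_3\ln\frac1b\Big\}+O(1)
\]
with explicit constants $A_1,A_2,A_3$. An explicit barrier, depending on the surplus through $\Ai'/\Ai$, attains this value up to $O(1)$. The logarithm has two sources. One is the cost of building up a reserve of order $b^{-1/3}$. The other is a third order effect that a diffusion approximation does not see: every dyadic range of surplus levels between $1$ and $b^{-1/3}$ contributes to it equally.

The exponent $1/3$ is known from queueing theory, and the closest result we know is that of Kim and Randhawa \cite{kr}. They show that dynamic pricing reduces the revenue loss in a queue of size $n$ from the order $n^{1/2}$ to the order $n^{1/3}$. Such results rest on drift control problems for Brownian motion, compare Ata, Harrison and Shepp \cite{ahs}. Optimality gaps far below the scale of the limit problem, namely logarithmic ones, were obtained for many-server queues by Ata and Gurvich \cite{ag}. For trading with storage under independent prices, Anunrojwong, Kumar and Kumar \cite{akk} determine regret rates up to logarithmic factors, and find a Bessel-type repulsion from zero inventory which our barrier shares. The squared Airy density is the invariant law of the diffusion of Ferrari and Spohn \cite{fs}. Thus we claim neither the exponents nor the Airy solution of the limit equation as new ideas. Our contribution is the expansion with a bounded remainder, including the exact logarithmic term, together with a strategy of bounded loss. As far as we know, not even $A_1$ had been determined in this model.

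Section 2 introduces the model and the tools. These are the change of measure from \cite{e2} and the classical method of perturbed test functions, see Evans \cite{evans}. In Section 3 we construct candidates for the strategy and for the value function, prove the main result, Proposition \ref{main}, and give an example. Section 4 treats the distribution of the surplus and the constant barriers.

\section{A Vasicek Short Rate with a Small Long-Term Yield}
Let $\{W_t\}$ be the canonical Brownian motion and
\[
\md r_t=a(\tilde b-r_t)\md t+\tilde\sigma\md W_t,\qquad r_0=r,\qquad U_t=\int_0^tr_u\md u .
\]
A strategy $C=\{c_t\}$ is admissible if it is progressively measurable, takes values in $[0,\xi]$, and keeps the surplus $X_t=x+\mu t-\int_0^tc_u\md u$ non-negative. The return function and the value function are
\[
V^C(r,x)=\mE\Big[\int_0^\infty e^{-U_t}c_t\md t\Big],\qquad V(r,x)=\sup_CV^C(r,x).
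\]
We write
\[
\sigma:=\frac{\tilde\sigma}{\sqrt{2a}},\qquad b:=\tilde b-\frac{\tilde\sigma^2}{2a^2},\qquad \theta:=\frac\sigma a .
\]
Throughout, $a,\tilde\sigma>0$ and $0<\mu<\xi$ are fixed, $b>0$ is small, and $|r|\le\bar r$ for a fixed $\bar r$. The letter $M$ denotes positive constants which may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $a,\tilde\sigma,\mu,\xi,\bar r$. By $T$ we denote functions of the form $T(z)=Me^{M|z|}$, and $O_*(\delta)$ stands for a term bounded in modulus by $\delta\,T(z)$.

Let $Q$ have the density $\exp(-\frac{\tilde\sigma}aW_t-\frac{\tilde\sigma^2}{2a^2}t)$ on $\mathcal F_t$. This is the long forward measure, see \cite{ql}. By Girsanov's theorem,
\[
Z_t:=\frac{r_t-b}\sigma+\theta,\qquad z:=Z_0,
\]
is under $Q$ an Ornstein-Uhlenbeck process with generator $L=a(\partial_z^2-z\partial_z)$. Its invariant law is standard normal. We denote its density by $\varphi$, its distribution function by $\Phi$, and put $\langle f\rangle:=\int f\varphi\md z$. From $U_t=(r-r_t)/a+\tilde bt+\tilde\sigma W_t/a$ we obtain
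\begin{equation}\label{J}
J^C:=e^{\theta z}V^C(r,x)=I[p\,c],\qquad p(z):=e^{\theta z},\qquad I[Y]:=\mE_Q\Big[\int_0^\infty e^{-bt}Y_t\md t\Big].
\end{equation}
Inside $I[\cdot]$, functions of $(z,x)$ are evaluated at $(Z_t,X_t)$. The HJB equation of the transformed problem is
\begin{equation}\label{hjb}
Lv-bv+H(z,v_x)=0,\qquad H(z,\lambda):=\mu\lambda+\xi\big(p(z)-\lambda\big)^+ .
\end{equation}

\subsection{The Properties of the Averaged Hamiltonian}
For $\lambda>0$ let $\zeta=\theta^{-1}\ln\lambda$, $g(z,\lambda):=\mu-\xi\one_{[p(z)>\lambda]}$ and $\bar H(\lambda):=\langle H(\cdot,\lambda)\rangle$. Then
\[
\bar H'(\lambda)=\langle g\rangle=\mu-\xi\Phi(-\zeta),\qquad \bar H''(\lambda)=\frac{\xi\varphi(\zeta)}{\theta\lambda}.
\]
Hence $\bar H$ attains its minimum $A$ at $\lambda_*$, where
\[
q:=-\Phi^{-1}(\mu/\xi),\qquad \lambda_*:=e^{\theta q},\qquad A=\xi e^{\theta^2/2}\Phi(\theta-q).
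\]
Let $\Lambda:=[\lambda_*/2,2\lambda_*]$. For $f=O_*(1)$ define $Gf(z):=\int\Gamma(z,z')f(z')\varphi(z')\md z'$ with
\[
\Gamma(z,z'):=\frac1a\int_\R\frac{(\one_{[z\le t]}-\Phi(t))(\one_{[z'\le t]}-\Phi(t))}{\varphi(t)}\md t .
\]
This kernel is symmetric and continuous, and it is $O(1+|z|)$ for bounded $z'$. We have $\langle Gf\rangle=0$ and
\[
a\varphi(z)(Gf)'(z)=\int_z^\infty(f-\langle f\rangle)\varphi=-\int_{-\infty}^z(f-\langle f\rangle)\varphi .
\]
So $LGf=\langle f\rangle-f$ wherever $f$ is continuous. Using the first integral for $z\ge0$ and the second for $z\le0$, we see that $Gf$ and $(Gf)'$ are $O_*(1)$. With $G$ acting on the variable $z$, put
\begin{gather*}
\chi_0:=GH,\qquad \chi_1:=Gg,\qquad\chi_2:=G(g\chi_1),\qquad\chi_3:=G(g\chi_2),\\
d_0:=\langle g\rangle,\qquad d_1:=\langle g\chi_1\rangle,\qquad d_2:=\langle g\chi_2\rangle=\langle g\chi_1^2\rangle .
\end{gather*}
It holds $\partial_\lambda\chi_0=\chi_1$ and, successively for $\chi=1,\chi_1,\chi_2$,
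\[
\partial_\lambda G(g\chi)=G(g\,\partial_\lambda\chi)+\frac{\xi\varphi(\zeta)}{\theta\lambda}\chi(\zeta,\lambda)\Gamma(z,\zeta).
\]
Consequently, $\chi_0,\dots,\chi_3$ are $C^1$ on $\R\times\Lambda$. These functions, their first derivatives and $\partial_z^2\chi_j$ are $O_*(1)$, and $\partial_z^2\chi_j$ is continuous off $\{p(z)=\lambda\}$. Likewise $d_2$ is $C^1$, and
\begin{equation}\label{d1}
d_1(\lambda)=\frac{\xi^2}a\Big\{\Phi(-\zeta)^2\int_{-\infty}^\zeta\frac{\Phi(t)^2}{\varphi(t)}\md t+\Phi(\zeta)^2\int_\zeta^\infty\frac{\Phi(-t)^2}{\varphi(t)}\md t\Big\}
\end{equation}
is smooth and positive. Our results involve the following constants, which do not depend on $b$:
\begin{equation}\label{const}
D:=d_1(\lambda_*),\qquad K:=\frac{2D}{\bar H''(\lambda_*)},\qquad
\kappa:=\frac1D\Big\{\frac{K^2}6\bar H'''(\lambda_*)-Kd_1'(\lambda_*)+2d_2(\lambda_*)\Big\}.
\end{equation}
The small parameter will be
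\begin{equation}\label{eps}
\e:=\Big(\frac{\lambda_*b}{DK}\Big)^{1/3}.
\end{equation}
Note that $I[\e^3]=\lambda_*/(DK)$, so an error of order $\e^3$ under $I[\cdot]$ is bounded.

\subsection{The Properties of the Airy Function}
Let $-\omega=-2.3381\ldots$ be the largest zero of $\Ai$. For $s>0$ put
\[
\psi(s):=\Ai(s-\omega),\qquad \Pi(s):=\frac{\psi'(s)}{\psi(s)},\qquad \Pi_0(s):=\Pi(s)-\frac1s .
\]
The equation $\psi''=(s-\omega)\psi$ gives
\begin{equation}\label{airy}
\Pi'+\Pi^2=s-\omega,\qquad \Pi''+2\Pi\Pi'=1,\qquad \Pi'(s)=-\psi(s)^{-2}\int_s^\infty\psi^2<0 .
\end{equation}
Since $\psi(0)=\psi''(0)=0$, the function $\Pi_0$ is analytic at $0$ and vanishes there. As $s\to\infty$ one has $\Pi(s)\sim-\sqrt s$, and this relation may be differentiated, see \cite[Chapter 11]{olver}. Therefore
\begin{equation}\label{pi0}
|\Pi_0(s)|\le M\min(s,\sqrt s),\qquad |\Pi_0^{(k)}(s)|\le M\quad(k=1,2,3).
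\end{equation}

\subsection{Test Functions}
A \emph{threshold} is a $C^1$ function $\lambda:\R_+\to\Lambda$ with $|\lambda'|\le1$. Once a threshold is chosen, $g$, $H$, $\chi_j$ and $d_j$ are evaluated at $\lambda=\lambda(x)$. For an admissible strategy $C$ we define
\[
c^\lambda:=\xi\one_{[p>\lambda]},\qquad \Delta:=I\big[|c-c^\lambda|\,|p-\lambda|\big],\qquad \cL w:=Lw-bw+gw_x .
\]
Here $c^\lambda$ is evaluated along the surplus of $C$. It serves for comparison and need not be admissible.

Let $w(z,x)$ be $C^1$, with $w_z$ locally Lipschitz in $z$ and $w_{zz}$ continuous off $\{p(z)=\lambda(x)\}$. Assume that $w,w_x,w_z,w_{zz}$ are bounded by $e^{z^2/6}$ times a polynomial in $x$. By the occupation times formula, the semimartingale $Z_t-\theta^{-1}\ln\lambda(X_t)$ spends no time at $0$. Thus we may mollify $w$ in $z$, apply Ito's formula and pass to the limit. Since $X_t\le x+\mu t$, this yields
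\begin{equation}\label{dynkin}
w(z,x)+I[\cL w]+I\big[(c^\lambda-c)w_x\big]=0 .
\end{equation}
Adding $J^C=I[pc]$ and using $(c^\lambda-c)(p-\lambda)\ge0$, we also get
\begin{equation}\label{verif}
J^C=w(z,x)+I[\cL w+pc^\lambda]-\Delta+I\big[(c^\lambda-c)(w_x-\lambda)\big].
\end{equation}

A \emph{weight} is a positive $C^1$ function $\delta(x)$ of at most polynomial growth with $|\delta'|\le N\delta$. The next lemma deals with the unbounded short rate and with the kink of $H$.

\begin{Lem}\label{weights}
For every threshold, admissible strategy, weight $\delta$ and $\gamma>0$,
\begin{align}
I[\delta T]&\le M\big(I[\delta]+\delta(x)\big),\label{wa}\\
I\big[\delta T\one_{[|p-\lambda|\le\delta T]}\big]&\le M\big(I[\delta^2]+\delta(x)^2\big),\label{wb}\\
I\big[|c-c^\lambda|\,\delta T\big]&\le\gamma\Delta+M\gamma^{-1}\big(I[\delta^2]+\delta(x)^2\big).\label{wc}
\end{align}
Here $M$ may depend on $T$ and $N$, but not otherwise on $\delta$.
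\end{Lem}
\begin{proof}
The function $\Psi(z)=e^{z^2/8}$ satisfies $T\le M\Psi$ and $L\Psi\le M-(1+N\xi)\Psi$. Equation \eqref{dynkin} for $w=\delta\Psi$ gives $I[\delta\Psi]\le MI[\delta]+\delta(x)\Psi(z)$, which proves \eqref{wa}.

Let $Y=z-\theta^{-1}\ln\lambda(x)$, so that $|p-\lambda|\ge\min(|Y|,1)/M$. Where $|Y|\ge1$, the integrand in \eqref{wb} is $O_*(\delta^2)$, and \eqref{wa} applies. Where $|Y|\le1$, the function $T$ is bounded, and the integrand is at most $\delta_1\one_{[|Y|\le\delta_1]}$ with $\delta_1=M\delta$. For
\[
w=\delta_1^2\Big(\sqrt{Y^2+\delta_1^2}-\delta_1\Big)
\]
the functions $w,w_z,w_x$ are $O_*(\delta^2)$, and
\[
w_{zz}=\delta_1^4(Y^2+\delta_1^2)^{-3/2}\ge2^{-3/2}\delta_1\one_{[|Y|\le\delta_1]} .
\]
By \eqref{dynkin} and \eqref{wa}, $I[w_{zz}]\le M(I[\delta^2]+\delta(x)^2)$. This proves \eqref{wb}.

For \eqref{wc}, the part where $\delta T<\gamma|p-\lambda|$ contributes at most $\gamma\Delta$. To the remaining part apply \eqref{wb} with the weight $\delta/\gamma$.
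\end{proof}

All weights used below have $N\le10$. For $f\in C^3(\R_+)$ define the perturbed test function $\tilde f:=f+f'\chi_1+f''\chi_2$. Then
\begin{align*}
L\tilde f&=f'(d_0-g)+f''(d_1-g\chi_1),\\
\tilde f_x&=f'+f''\chi_1+f'''\chi_2+\lambda'(f'\partial_\lambda\chi_1+f''\partial_\lambda\chi_2),
\end{align*}
and therefore
\begin{equation}\label{ptf}
\begin{split}
\cL\tilde f&=d_0f'+d_1f''-bf+O_*\big(|f'''|+(|\lambda'|+b)(|f'|+|f''|)\big),\\
\tilde f_x&=f'+O_*\big(|\lambda'f'|+|f''|+|f'''|\big).
\end{split}
\end{equation}

\section{An Almost Optimal Strategy and the Value Function}
The candidates are suggested by a formal calculation, which the proofs do not use. Averaging \eqref{hjb} over $z$ leads to $bF=\bar H(F')+DF''$. Put $F'=\lambda_*+u$, expand $\bar H$ to second order, and keep only the affine part of $F$ on the left. Then $D(u'+u^2/K)=b\lambda_*x+{\rm const}$. By \eqref{eps} and \eqref{airy}, this is solved by $u=K\e\Pi(\e x)$.

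\subsection{The Candidate Strategy}
Define the barrier
\begin{equation}\label{barrier}
\hat r(x):=b+\sigma(q-\theta)+\frac{aK\e}{\lambda_*}\,\frac{\Ai'(\e x-\omega)}{\Ai(\e x-\omega)},\qquad \hat r(0):=\infty,
\end{equation}
and let $\hat C$ be the feedback strategy $\hat c_t=\xi\one_{[r_t>\hat r(X_t)]}$. Equivalently, $\hat c=\xi\one_{[p>\hat\lambda]}$ with
\[
\hat\lambda(x):=\lambda_*\exp\big(K\e\Pi(\e x)/\lambda_*\big).
\]

This strategy is well defined and admissible. Indeed, by \eqref{airy} the function $\hat r$ has a smooth inverse $\beta:\R\to(0,\infty)$ with $\beta'<0$. The solutions of
\[
\dot X^k_t=\mu-\xi\min\big(1,k(X^k_t-\beta(r_t))^+\big),\qquad X^k_0=x,
\]
are adapted, non-negative and $\xi$-Lipschitz, and they decrease to a limit $X$ as $k\to\infty$. The quadratic variation of $X_t-\beta(r_t)$ has a positive density, so this process spends no time at $0$. By dominated convergence, $\dot X_t=\mu-\xi\one_{[X_t>\beta(r_t)]}$ for almost all $t$. The solution is unique because the right hand side is non-increasing in $X_t$.

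\subsection{The Candidate for the Value Function}
From now on the initial capital lies in $[0,1/\e]$. We introduce a large parameter $\ell$ and assume that $\e\le1/\ell$ is small enough, depending on $\ell$. Constants which depend on $\ell$ are written $M_\ell$. For $x\ge0$ let
\[
y:=x+\ell,\quad s:=\e y,\quad \hat s:=\frac s{1+\e s},\quad n:=\e\sqrt{1+\hat s},\quad \eta:=\frac1y+\e,\quad \nu:=\frac1y+n .
\]
The shift by $\ell$ avoids the pole of $\Pi$, and $\hat s\le1/\e$ will cut off its growth at infinity. Errors are measured by the weights
\[
\rho_1:=y^{-7/2}+\e y^{-2},\qquad \rho_2:=\e^3s\hat s=\e^2(s-\hat s),\qquad \rho_3:=\e^3(1+s)\sqrt{1+\hat s}.
\]
Distinguishing $s\le1$ and $s\ge1$, one sees that
\begin{equation}\label{errors}
\eta^{7/2}+ny^{-2}+n^3+\frac{\e^2}y+\e^3|\ln s|+\nu^2\eta^2\ln\frac1\eta=O(\rho_1+\rho_3).
\end{equation}
Let $S\ge1$. If $\hat s\ge S$, then $\rho_3\le3\rho_2/\sqrt S$. If $\hat s\le S$ and $\e S\le1/2$, then $s\le2S$. Hence, for every $\gamma>0$ and all small $\e$,
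\begin{equation}\label{rho3}
\rho_3\le\gamma\rho_2+M_\gamma\e^3 .
\end{equation}

We choose
\[
\lambda(x):=\lambda_*+u(x),\qquad u(x):=\frac Ky+K\e\Pi_0(\hat s).
\]
By \eqref{pi0}, for $k=1,2,3$,
\begin{equation}\label{u}
u-\frac Ky=O\big(\min(\e s,n)\big),\qquad\Big(u-\frac Ky\Big)^{(k)}=O(\e^{k+1}),\qquad u-K\e\Pi(s)=O(\e^2s\hat s).
\end{equation}
In particular $u=O(1/\ell+\sqrt\e)$, so $\lambda$ is a threshold for large $\ell$. Unless stated otherwise, $\cL$, $c^\lambda$ and $\Delta$ refer to it. Since $d_0=2Du/K+O(u^2)$ and $d_1=D+O(|u|)$, Formula \eqref{ptf} becomes
\begin{equation}\label{ptf2}
\cL\tilde f=D\Big(f''+\frac{2u}Kf'\Big)-bf+O_*\big(\nu^2|f'|+\nu|f''|+|f'''|\big).
\end{equation}
We shall compare $J^C$ with the explicit function
\begin{equation}\label{cand}
\cV(x):=\frac Ab-\frac{\lambda_*\omega}\e-(K-\lambda_*\kappa)\ln\frac1\e+\lambda_*x+K\ln(1+x).
\end{equation}

\begin{Lem}\label{identity}
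Let $C$ be admissible and $R:=\Delta+DK\,I[\rho_2]$. Then
\[
\big|J^C-\cV(x)+R\big|\le\tfrac12R+M\,I[\rho_1]+M_\ell .
\]
\end{Lem}
\begin{proof}
$\bullet$ \emph{Expansion to third order.} Let
\[
F(x):=\frac Ab+\lambda_*\Big(y-\frac\omega\e\Big)+K\ln s+K\int_0^s\Pi_0\Big(\frac t{1+\e t}\Big)\md t,\qquad w:=F+\chi_0+u'\chi_2+u''\chi_3 .
\]
Then $F'=\lambda$, and $u^{(k)}=O(\eta^{k+1})$ for $k=1,2,3$. Thus
\begin{align*}
w_x&=\lambda+u'\chi_1+u''\chi_2+O_*(\eta^4),\\
Lw&=\bar H(\lambda)-H+u'(d_1-g\chi_1)+u''(d_2-g\chi_2).
\end{align*}
As $g\lambda+pc^\lambda=H$, it follows that
\[
\cL w+pc^\lambda=\bar H(\lambda)+d_1u'+d_2u''-bF+O_*(\eta^4+\e^3).
\]
Expand the coefficients at $\lambda_*$. The terms of third order are
\[
\tfrac16\bar H'''(\lambda_*)u^3+d_1'(\lambda_*)uu'+d_2(\lambda_*)u'' .
\]
If $u$ is replaced by $K/y$, they add up to $DK\kappa y^{-3}$ by \eqref{const}. So \eqref{u} gives
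\[
\bar H(\lambda)+d_1u'+d_2u''=A+D\Big(u'+\frac{u^2}K\Big)+\frac{DK\kappa}{y^3}+O(y^{-4}+ny^{-2}+n^3).
\]
By \eqref{airy}, $\Pi_0'(t)+2\Pi_0(t)/t+\Pi_0(t)^2=t-\omega$. Together with $1/s=1/\hat s-\e$ and ${\rm d}\hat s/{\rm d}s=(1-\e\hat s)^2$, this yields
\[
D\Big(u'+\frac{u^2}K\Big)=DK\e^2(\hat s-\omega)+O(\e^3\hat s)=b\lambda_*\Big(y-\frac\omega\e\Big)-DK\rho_2+O(\rho_3).
\]
Finally, $bF=A+b\lambda_*(y-\omega/\e)+O(\e^3|\ln s|+\rho_3)$. In view of \eqref{errors},
\begin{equation}\label{resw}
\cL w+pc^\lambda=DK\kappa y^{-3}-DK\rho_2+O_*(\rho_1+\rho_3).
\end{equation}

$\bullet$ \emph{The term $y^{-3}$.} Define $f$ by $f(0)=0$ and $f'=\e^2\Pi'(s)\ln(1/\eta)$. We have
\[
\e^2\Pi'(s)=-\frac1{y^2}+O(\e^2),\qquad \ln\frac1\eta=\ln\frac1\e-\ln\Big(1+\frac1s\Big),\qquad \Big(\ln\frac1\eta\Big)'=\frac1y-\frac\e{1+s}.
\]
Hence $f=O(1+s)$ and $f^{(k)}=O(\eta^{k+1}\ln(1/\eta))$ for $k=1,2,3$. The second identity in \eqref{airy} gives
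\[
f''+2\e\Pi(s)f'=\e^3\ln\frac1\eta+\e^2\Pi'(s)\Big(\frac1y-\frac\e{1+s}\Big)=\e^3\ln\frac1\e-\frac1{y^3}+O\Big(\frac\e{y^2}+\frac{\e^2}y\Big).
\]
By \eqref{u} and $\hat s\le\sqrt{\hat s/\e}$,
\[
\big(u-K\e\Pi(s)\big)f'=O\big(\e^4(1+s\hat s)\ln(1/\e)\big)=O(\rho_3).
\]
So \eqref{ptf2} and \eqref{errors} show that
\begin{equation}\label{resf}
\cL\tilde f=D\e^3\ln(1/\e)-Dy^{-3}+O_*(\rho_1+\rho_3).
\end{equation}

$\bullet$ \emph{Conclusion.} For $v:=w+K\kappa\tilde f$, the terms $y^{-3}$ in \eqref{resw} and \eqref{resf} cancel:
\[
\cL v+pc^\lambda=b\lambda_*\kappa\ln(1/\e)-DK\rho_2+O_*(\rho_1+\rho_3),\qquad v_x=\lambda+O_*(\eta^{7/4}).
\]
At the initial point $s\le2$, and so $|v(z,x)+\lambda_*\kappa\ln(1/\e)-\cV(x)|\le M_\ell$. Insert $v$ into \eqref{verif}. Using \eqref{wa}, and \eqref{wc} with $\delta=\eta^{7/4}$ and $\gamma=1/2$, we obtain
\[
|J^C-\cV(x)+R|\le\tfrac12\Delta+M\,I[\rho_1+\rho_3]+M_\ell .
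\]
By \eqref{rho3}, $M\,I[\rho_3]$ is at most $\frac12DK\,I[\rho_2]$ plus a constant.
\end{proof}

\subsection{Verification}
It remains to control $I[\rho_1]$, which measures the time spent with a small surplus.

\begin{Lem}\label{wall}
Let $\ell$ be large enough. Every admissible strategy satisfies $I[\rho_1]\le M\ell^{-1/4}\Delta+M_\ell$. The strategy $\hat C$ satisfies $I[\rho_1]\le M_\ell$.
\end{Lem}
\begin{proof}
Fix a smooth $\vartheta:\R_+\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $f(0)=0$ and
\[
f'=-\vartheta(s)\big(y^{-2}-y^{-5/2}+\e y^{-1}\big)\le0 .
\]
Then $f=O(1)$. For $k=1,2,3$, the derivative $f^{(k)}$ is $O(y^{-k-1})$ and vanishes for $s\ge2$. For $s\le1$, by \eqref{u},
\[
f''+\frac{2u}Kf'=-\frac12y^{-7/2}-\e y^{-2}+O(\e^2/y).
\]
For $s\ge1$, both the left hand side and $\rho_1$ are $O(\e^3)$. Moreover, $y^{-4}+\e^2/y\le\ell^{-1/2}\rho_1+\ell^{1/2}\e^3$. So \eqref{ptf} and \eqref{ptf2} give
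\[
\cL\tilde f\le-\frac D2\rho_1+O_*\big(\ell^{-1/2}\rho_1+\ell^{1/2}\e^3\big),\qquad \tilde f_x=f'+O_*(y^{-3}).
\]
For large $\ell$, it follows from \eqref{dynkin} and \eqref{wa} that
\begin{equation}\label{wall1}
\frac D4I[\rho_1]\le M_\ell+I\big[(c^\lambda-c)\tilde f_x\big].
\end{equation}
By \eqref{wc} with $\delta=y^{-2}$ and $\gamma=\ell^{-1/4}$, the last term is at most $\ell^{-1/4}\Delta+M\ell^{-1/4}I[\rho_1]+M_\ell$. This proves the first claim.

Now consider $\hat C$. The function $\Pi'$ is negative and bounded away from zero on $(0,2]$. Hence, for $s\le2$ and large $\ell$, by \eqref{u},
\[
\hat\lambda(x)-\lambda(x)\ge K\e\big(\Pi(\e x)-\Pi(s)\big)-M\e^2\ge\e^2(\ell/M-M)\ge0 .
\]
Thus $\hat c\le c^\lambda$ wherever $\tilde f_x\ne0$, and $(c^\lambda-\hat c)\tilde f_x\le\xi(\tilde f_x)^+$. For $s\le1$ we have $f'\le-y^{-2}/2$, so that
\[
(\tilde f_x)^+\le y^{-2}\big(T/y-1/2\big)^+\le T^2y^{-4}.
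\]
For $s\ge1$ we have $(\tilde f_x)^+\le T\e^3$. The last term in \eqref{wall1} is therefore at most $M\ell^{-1/2}I[\rho_1]+M$, which proves the second claim.
\end{proof}

\begin{Satz}\label{main}
Fix $a,\tilde\sigma,\bar r>0$ and $0<\mu<\xi$. There are $b_0,M>0$ such that for all $0<b\le b_0$, $|r|\le\bar r$ and $0\le x\le1/\e$,
\[
\cV(x)-M\;\le\; e^{\frac{r-b}a+\theta^2}\,V^{\hat C}(r,x)\;\le\; e^{\frac{r-b}a+\theta^2}\,V(r,x)\;\le\;\cV(x)+M .
\]
Here $\cV$ is given by \eqref{const}, \eqref{eps} and \eqref{cand}, and $\hat C$ is the strategy with the barrier \eqref{barrier}.
\end{Satz}
\begin{proof}
The exponential factor equals $e^{\theta z}$, so by \eqref{J} we have to estimate $J^C$.

$\bullet$ \emph{The upper bound.} By Lemmas \ref{identity} and \ref{wall}, we can fix $\ell$ so large that
\begin{equation}\label{upper}
J^C\le\cV(x)-\tfrac14R+M_\ell
\end{equation}
for all admissible $C$. This proves the last inequality. From now on, $M$ may depend on this $\ell$. The same lemmas give $J^{\hat C}\ge\cV(x)-\frac32R-M$. So it suffices to show that $I[\rho_2]$ and $\Delta$ are bounded under $\hat C$.

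$\bullet$ \emph{Estimation of $I[\rho_2]$.} Choose $s_0$ with $\Pi\le-1$ on $[s_0,\infty)$. In this step we use the constant threshold $\lambda_1=\lambda_*e^{-K\e/\lambda_*}$. It satisfies $d_0(\lambda_1)=-2D\e+O(\e^2)\le-D\e$. Let $\tau=(\e x-s_0)^+$ and $f=\e\tau^5$. Where $f'>0$ we have $\hat\lambda\le\lambda_1$, and so $(c^{\lambda_1}-\hat c)f'\le0$. By \eqref{ptf},
\[
\cL\tilde f+(c^{\lambda_1}-\hat c)\tilde f_x\le-5D\e^3\tau^4+O_*\big(\e^3(1+s)^3+\e^5(1+s)^4\big).
\]
The number $m_4:=I[\e^3(1+s)^4]$ is finite, and $1+s\le\tau+M$. From \eqref{dynkin}, \eqref{wa} and H\"older's inequality we get $m_4\le M(1+m_4^{3/4}+\e^2m_4)$. Hence $I[\rho_2]\le m_4\le M$ for small $\e$.

$\bullet$ \emph{Estimation of $\Delta$.} For $x\ge1$, the quantity $\e\Pi(\e x)$ is bounded from above. By \eqref{pi0} and \eqref{u},
\begin{align*}
|\hat\lambda(x)-\lambda(x)|&\le M\e^2\Pi(\e x)^2+K\e|\Pi(\e x)-\Pi(s)|+|K\e\Pi(s)-u|\le M\delta,
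\end{align*}
where $\delta:=y^{-2}+\e^2(1+s)^2$. If $\hat c\neq c^\lambda$, then $p$ lies between $\lambda$ and $\hat\lambda$, and so $|p-\lambda|\le\delta T$. For $x<1$ the last inequality holds anyway, because $\delta\ge(1+\ell)^{-2}$. Now \eqref{wb} and Lemma \ref{wall} give
\[
\Delta\le\xi I\big[\delta T\one_{[|p-\lambda|\le\delta T]}\big]\le M\big(1+I[\rho_1]+\e m_4\big)\le M.\qedhere
\]
\end{proof}

\begin{Bsp}
Let $\xi=2\mu$. Then $q=0$, $\lambda_*=1$ and $g(z,1)=-\mu\operatorname{sgn}z$ for $z\ne0$. The constant $D$ is the integrated stationary covariance of $g(Z_t,1)$, so that
\[
D=\frac{2\mu^2}\pi\int_0^\infty\arcsin(e^{-at})\md t=\frac{\mu^2\ln2}a,\qquad K=\frac{\sqrt{2\pi}\,\mu\theta\ln2}a .
\]
The expression \eqref{d1} is even in $\zeta$, and $g\chi_1^2$ is odd in $z$. Hence $d_1'(1)=d_2(1)=0$. As $\bar H'''(1)=-\bar H''(1)$, we find $\kappa=-K/3$. So the third order effect accounts for one quarter of the logarithmic term.

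Take $a=\sigma=1$, $\mu=2$ and $\xi=4$, the values used in the example of \cite{e1}. With rounded coefficients, $\e=0.470\,b^{1/3}$, $\hat r(x)=b-1+3.475\,\e\Pi(\e x)$ and
\[
e^{r+1}V(r,x)=\frac{5.549}b-\frac{4.975}{b^{1/3}}-1.544\ln\frac1b+x+3.475\ln(1+x)+O(1).
\]
\end{Bsp}

\section{Other Strategies}
In this section $(r,x)$ is fixed and $b\downarrow0$. Constants may also depend on $x$ and on the test functions.

\subsection{Strategies with a Small Loss}
Every strategy which attains the first two terms of the expansion has to keep a reserve of order $b^{-1/3}$, in the following sense.

\begin{Satz}
For every small $b$ let $C$ be an admissible strategy, and assume $V(r,x)-V^C(r,x)=o(b^{-1/3})$. Then, for every bounded continuous $\alpha:\R_+\to\R$,
\[
\lim_{b\downarrow0}\frac{\mE\big[\int_0^\infty e^{-U_t}\alpha(\e X_t)\md t\big]}{\mE\big[\int_0^\infty e^{-U_t}\md t\big]}=\bar\alpha:=\int_0^\infty\alpha(s)\,\frac{\Ai(s-\omega)^2}{\Ai'(-\omega)^2}\md s .
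\]
\end{Satz}
\begin{proof}
By \eqref{airy}, $\int_0^\infty\psi^2=\Ai'(-\omega)^2$. So the limit is a probability measure, and it suffices to consider $\alpha\in C_c^\infty(0,\infty)$. Proposition \ref{main} and \eqref{upper} give $\e R\to0$. By Lemma \ref{wall} and \eqref{rho3}, also $\e I[\rho_1+\rho_2+\rho_3]\to0$.

The function $m(s):=\psi(s)^{-2}\int_0^s(\alpha-\bar\alpha)\psi^2$ solves $m'+2\Pi m=\alpha-\bar\alpha$. It is smooth on $[0,\infty)$ and equals $-\bar\alpha\Pi'$ for large $s$. Hence $m,m',m''$ are bounded. For $f'=\e^2m(s)$, $f(0)=0$, we obtain from \eqref{ptf}, \eqref{u} and \eqref{ptf2}
\[
\cL\tilde f=D\e^3\big(\alpha(s)-\bar\alpha\big)+O_*\big(\e(\rho_1+\rho_2+\rho_3)\big),\qquad\tilde f_x=O_*(\e^2).
\]
Inequality \eqref{wc} with $\delta=\e^2$ and $\gamma=\sqrt{\e/(1+\Delta)}$ shows that
\[
I\big[|c-c^\lambda||\tilde f_x|\big]\le M\sqrt{\e(1+\Delta)}\to0 .
\]
Since $s-\e x=\e\ell\to0$, Equation \eqref{dynkin} yields $bI[\alpha(\e X)]\to\bar\alpha$.

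Finally, \eqref{dynkin} for $w=\alpha(\e x)Gp(z)$ gives $bI[p\,\alpha(\e X)]=\langle p\rangle\,bI[\alpha(\e X)]+O(\e)$, and in the same way $bI[p]\to\langle p\rangle$. The quotient in the statement equals $I[p\,\alpha(\e X)]/I[p]$.
\end{proof}

\subsection{Constant Barriers}
The strategy with a constant barrier $r^*\in[-\infty,\infty]$ consumes nothing if $r_t\le r^*$. If $r_t>r^*$, it consumes at the rate $\xi$ when $X_t>0$ and at the rate $\mu$ when $X_t=0$. This is the form conjectured to be optimal in \cite{e1}. We denote its return function by $V^{r^*}$.

\begin{Satz}
For $0<\mu<\xi$ and fixed $(r,x)$,
\[
\liminf_{b\downarrow0}\sqrt b\,\Big(V(r,x)-\sup_{r^*}V^{r^*}(r,x)\Big)>0 .
\]
\end{Satz}
\begin{proof}
Let $\Delta_*$ be the quantity $\Delta$ for the constant threshold $\lambda_*$. Every admissible strategy satisfies $I[c]=x+\mu/b-bI[X]$. Moreover, $I[H(Z,\lambda_*)]=A/b+O(1)$, by \eqref{dynkin} for $\chi_0$. Hence
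\[
J^C=\frac Ab-\lambda_*bI[X]-\Delta_*+O(1).
\]
Assume that the claim is false. By Proposition \ref{main}, there are a sequence $b\to0$ and constant barriers with
\begin{equation}\label{contra}
bI[X]+\Delta_*=o(b^{-1/2}).
\end{equation}
Write the condition $r_t>r^*$ as $p(Z_t)>\lambda$ with a constant $\lambda$. Whenever $p$ lies strictly between $\lambda$ and $\lambda_*$, we have $|c-c^{\lambda_*}|\ge\mu$. As $b\Delta_*\to0$, it follows that $\lambda\to\lambda_*$. We may therefore use $\lambda$ as the threshold. Then $0\le c^\lambda-c\le\xi\one_{[X=0]}$.

For almost every $t$ with $X_t=0$ we have $c_t=\mu$, hence $p(Z_t)>\lambda$ and $Z_t>q-1$. Put $t_0=\xi/(\xi-\mu)$. Given $\mathcal F_t$ and $Z_t>q-1$, the probability that $Z>q+1$ throughout $[t+1,t+t_0]$ is at least $1/M$, because $Z$ is monotone in its initial value. On this event $X_t=0$ implies $X_{t+t_0}=0$, and the integrand of $\Delta_*$ at time $t+t_0$ is at least $(\xi-\mu)(p(q+1)-\lambda_*)$. Thus
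\[
I[\one_{[X=0]}]\le M\Delta_*=o(b^{-1/2}).
\]

Apply \eqref{dynkin} and \eqref{ptf} to $f(x)=x$. This gives $d_0/b=bI[X]-I[c^\lambda-c]+O(1)$, so $d_0=o(\sqrt b)$. Now apply them to $f(x)=(e^{-\sqrt bx}-1)/\sqrt b\le0$. Since $|\tilde f_x|\le1+\sqrt b\,T\le2+bT^2$, we get
\[
\big(d_1\sqrt b-d_0\big)\,I\big[e^{-\sqrt bX}\big]\le M\,I[\one_{[X=0]}]+M=o(b^{-1/2}).
\]
But $d_1\to D$, and $I[e^{-\sqrt bX}]\ge1/b-\sqrt b\,I[X]=(1-o(1))/b$ by \eqref{contra}. So the left hand side is at least $(D-o(1))b^{-1/2}$, which is a contradiction.
\end{proof}

\begin{Bem}
Proposition \ref{main} identifies all terms of the value function which diverge as $b\downarrow0$. We have not shown that the bounded remainder converges, and we do not claim that $\hat C$ is exactly optimal for any fixed $b$. A further term would require an analysis of \eqref{hjb} for $b=0$ and a surplus of order one, where averaging over the short rate no longer applies. The estimates are also not claimed to be uniform as $\xi\to\infty$ or $\xi\downarrow\mu$.
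\end{Bem}

\begin{thebibliography}{99}
\bibitem{akk} Anunrojwong, J., Kumar, A. and Kumar, R.: Trading with the STARS: algorithm design \& spectrum of fundamental limits for trading with storage. arXiv:2610.07285, (2026)
\bibitem{ag} Ata, B. and Gurvich, I.: On optimality gaps in the Halfin--Whitt regime. \emph{Ann. Appl. Probab.} {\bf 22}, 407--455, (2012)
\bibitem{ahs} Ata, B., Harrison, J.M. and Shepp, L.A.: Drift rate control of a Brownian processing system. \emph{Ann. Appl. Probab.} {\bf 15}, 1145--1160, (2005)
\bibitem{bdfg} Bandini, E., De Angelis, T., Ferrari, G. and Gozzi, F.: Optimal dividend payout under stochastic discounting. arXiv:2005.11538, (2020)
\bibitem{e1} Eisenberg, J.: Deterministic income with deterministic and stochastic interest rates. arXiv:1603.09519, (2016)
\bibitem{e2} Eisenberg, J.: Unrestricted consumption under a deterministic wealth and an Ornstein-Uhlenbeck process as a discount rate. arXiv:1603.07622, (2016)
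\bibitem{em} Eisenberg, J. and Mishura, Y.: An exponential Cox-Ingersoll-Ross process as discounting factor. arXiv:1808.10355, (2018)
\bibitem{evans} Evans, L.C.: The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A} {\bf 111}, 359--375, (1989)
\bibitem{fs} Ferrari, P.L. and Spohn, H.: Constrained Brownian motion: fluctuations away from circular and parabolic barriers. \emph{Ann. Probab.} {\bf 33}, 1302--1325, (2005)
\bibitem{kr} Kim, J. and Randhawa, R.S.: The value of dynamic pricing in large queueing systems. \emph{Oper. Res.} {\bf 66}, 409--425, (2018)
\bibitem{olver} Olver, F.W.J.: Asymptotics and Special Functions. Academic Press, New York. (1974)
\bibitem{ql} Qin, L. and Linetsky, V.: Long-term factorization of affine pricing kernels. arXiv:1610.00778, (2016)
\end{thebibliography}
\end{document}
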